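# On convergence and divergence of nonlinear waveform relaxation at small viscosity

Claude

*Autonomous unpublished manuscript*

**Abstract.** To solve a nonlinear problem on a time interval $[0,T]$, Botchev's waveform relaxation freezes the advection velocity at the final value of the previous iterate. In his Burgers test, convergence hardly depends on the viscosity $\nu$. We ask whether this is a property of the method, and study the question without space discretization.

In general it is not. We give a forced Burgers problem on the plane, with entire data of linear growth, for which the inviscid iteration diverges for every $T\le 1/3$ and almost every value of a forcing parameter. The error after $k$ iterations is $\exp\big((1+o(1))T^2k^2/(2\log k)\big)$. For small $\nu>0$ and most parameter values, the error climbs to $e^{c/\nu}$ and needs of order $1/\nu$ iterations to settle. If the operator is no longer updated after any fixed iteration, the same problem is solved superlinearly, uniformly in $\nu\in[0,1]$.

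For the unforced one-dimensional equation, with analytic data vanishing at the boundary and small $T$, we prove the error bound $2^{-k}$ for all $\nu\in[0,1]$ and $k\le e^{c/T}$. It holds for all $k$ if $\nu\ge e^{-c/T}$, or if the updates stop within this range of $k$.

## 1 Introduction

Waveform relaxation replaces an initial-value problem by a sequence of simpler problems, each posed on the whole interval $[0,T]$. Its theory is well developed for linear systems [2, 3], and there are results for Lipschitz continuous nonlinearities [4]. The method is especially attractive when each problem is linear with an operator constant in time. Such problems can be solved by block Krylov subspace methods and in parallel across time [5, 6].

Botchev [1] studies iterations $y_{k+1}'=-A_ky_{k+1}+f_k(y_k)+g$ whose splitting may change with $k$. He proves an error bound proportional to $(CLT)^k/k!$, where $L$ is a common Lipschitz constant of the $f_k$. In all his tests, $A_k$ is obtained by freezing coefficients at $y_k(T)$. For the Burgers equation, the observed number of iterations hardly depends on the grid or on the viscosity $\nu$.

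The bound does not explain this observation. Here $f_k$ contains a difference quotient, so $L$ grows like $1/\Delta x$. In the continuous limit each iteration loses a derivative, and diffusion recovers it only with a constant depending on $\nu$. A more plausible explanation is that the test data are analytic. By the Cauchy–Kovalevskaya theory [7, 8], Picard iteration tolerates the loss of one derivative for analytic data on a short interval. This suggests the question of this paper: *for analytic data and small $T$, does the iteration converge uniformly in $\nu$?*

The obstacle is that freezing at $t=T$ is not causal. Fine scales created by the end of one iteration enter the next one at $t=0$, and the flow can compress them again. We show that this can destroy convergence on arbitrarily short intervals. For a forced two-dimensional problem with linearly growing data, we find the exact rate of inviscid divergence, for almost every value of a parameter (Proposition 4). The updates are the cause, since any finite number of them is harmless there (Proposition 2). For the unforced one-dimensional problem of [1] with small $T$, we prove a viscosity-independent rate during exponentially many iterations (Proposition 6).

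Jacobians averaged over the interval, which are also non-causal, are used in [5, 9]. Recent analyses of linearizations on a whole time interval concern semilinear equations with the Jacobian frozen at the initial state [10], and degenerate diffusion with a fixed linearization parameter [11]. Schwarz waveform relaxation for nonlinear advection–diffusion [12] splits the domain and keeps the subproblems nonlinear. We know of no earlier divergence result caused by non-causal freezing, and of no viscosity-independent bound for the iteration of [1].

Several tools are borrowed. Waves on an affine flow are classical in hydrodynamic stability [13]. Passing from growth at one complex parameter value to growth at almost all values is an idea from small divisor theory [14]. The one-dimensional proof uses energy estimates with a shrinking radius of analyticity [15], analytic deformation along a flow [16], and derivatives tangent to the boundary [17].

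Section 2 defines the iteration and treats the two-dimensional problem. Section 3 treats the one-dimensional problem, and Section 4 contains conclusions.

## 2 Waveform relaxation with final-time freezing and its divergence

### 2.1 Problem setting, assumptions and notation

We consider, in one or two space dimensions and for $0\le\nu\le1$,
$$\partial_tu+(u\cdot\nabla)u=\nu\Delta u+g,\qquad u(0)=v,\qquad t\in[0,T].\tag{1}$$
Fix $\sigma\in[0,1/3]$, put $\theta=1-\sigma$, and define, with no summation over $i$,
$$B(w,u)^i=(w\cdot\nabla)u^i+\sigma\,(u^i\partial_iw^i-w^i\partial_iu^i).$$
Then $B(u,u)=(u\cdot\nabla)u$. The value $\sigma=0$ gives the advective form. For $\sigma=1/3$ in one dimension, $B(w,u)=\frac13(wu_x+(wu)_x)$ is the skew-symmetric form discretized in [1].

A bar denotes the value at $t=T$. Starting from $u_0(t)\equiv v$, the iteration reads
$$\partial_tu_{k+1}+B(\bar u_k,u_{k+1})-\nu\Delta u_{k+1}=B(\bar u_k-u_k,u_k)+g,\qquad u_{k+1}(0)=v.\tag{2}$$
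The error $e_k=u_k-u$ satisfies $e_{k+1}(0)=0$ and
$$\partial_te_{k+1}+B(\bar u_k,e_{k+1})-\nu\Delta e_{k+1}=B(\bar u_k-u,e_k)-B(e_k,u)-B(e_k,e_k).\tag{3}$$
In the *iteration with $K$ updates*, $\bar u_k$ is replaced by $\bar u_{\min(k,K)}$ in (2) and (3). We write $C$ for positive constants that may change from line to line.

### 2.2 A two-dimensional problem

In the rest of Section 2, $(x,y)\in\mathbb R^2$ and
$$v=(-x,\ \cos x-y),\qquad g=(x+\gamma,\ 0),\qquad |\gamma|\le1,\qquad 0<T\le\tfrac13.\tag{4}$$
Direct substitution gives the solution $u=(\gamma b(t)-x,\ W(x,t)-a(t)y)$, where
$$a=\frac1{1-t},\qquad b=e^t-1,\qquad W=a\,e^{-\nu(e^{2t}-1)/2}\cos\Big(e^tx-\gamma\int_0^te^sb(s)\,ds\Big).$$
Here $W_t=\nu W_{xx}+(x-\gamma b)W_x+aW$.

The iterates, taken in the class of functions of linear growth, have the same form $u_k=(\gamma b_k-x,\ W_k-a_ky)$. They start from $a_0=1$, $b_0=0$, $W_0=\cos x$, which are also the values at $t=0$ for every $k$. With $\delta_k=a_{k+1}-a_k$ and $\beta_k=\bar b_k-b_k$, equation (2) becomes
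$$a_{k+1}'=\bar a_k\delta_k+a_k^2,\qquad b_{k+1}'=\sigma b_{k+1}+\theta b_k+1,\tag{5}$$
$$\partial_tW_{k+1}=\mathcal A_kW_{k+1}+\gamma\beta_k\partial_xW_k+(a_k-\sigma\bar a_k)W_k+\theta\delta_k\bar W_k,\tag{6}$$
where $\mathcal A_k=\nu\partial_x^2+(x-\gamma\bar b_k)\partial_x+\sigma\bar a_k$. With $K$ updates, all barred quantities carry the index $\min(k,K)$. The last term of (6) is the non-causal feedback.

Let $x_*=\gamma\bar b$. We measure the error by
$$\mathcal E_k=|e_k(x_*,0,T)|,\qquad \mathcal E_k^*=\sup_{x\in\mathbb R,\ |y|\le1,\ t\le T}|e_k(x,y,t)|.$$

The scalar iterations (5) converge monotonically.

**Proposition 1.** *Let $\omega_k(t)=(4t)^{k+1}/(k+1)!$. For iteration (2), and for the iteration with $K$ updates,*
$$1\le a_k\le a\le\tfrac32,\qquad 0\le b_k\le b\le1,\qquad a-a_k\le\omega_k,\qquad b-b_k\le\omega_k,$$
$$2^{-k}\frac{t^{k+1}}{(k+1)!}\le\delta_k\le\omega_k.$$
*For iteration (2), $\beta_0=0$ and $\beta_k\ge T-t$ for $k\ge1$.*

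*Proof.* From (5) we have $\delta_0'=\delta_0+1$ and
$$\begin{aligned}
\delta_k'&=\bar a_k\delta_k+(a_k+a_{k-1}-\bar a_{k-1})\delta_{k-1},\\
(a-a_{k+1})'&=\bar a_k(a-a_{k+1})+(a+a_k-\bar a_k)(a-a_k),\\
(b-b_{k+1})'&=\sigma(b-b_{k+1})+\theta(b-b_k).
\end{aligned}$$
If $a_0,\dots,a_k$ lie in $[1,3/2]$, the two three-term coefficients lie in $[1/2,2]$, and $e^{\bar a_kT}<2$. Hence
$$\delta_k\ge\frac12\int_0^t\delta_{k-1}\,ds,\qquad 0\le a-a_{k+1}\le4\int_0^t(a-a_k)\,ds.$$
The second estimate also holds for $b$. Induction gives the bounds. Finally, (5) gives $b_k\ge0$ and $b_k'\ge1$ for $k\ge1$. ∎

Put $X=x-x_*$ and $d_k=\bar b-\bar b_k\in[0,\omega_k(T)]$. The propagator $S_k(\tau)=\exp(\tau\mathcal A_k)$ acts by
$$S_k(\tau)e^{i\eta X}=\exp\Big(\sigma\bar a_k\tau+i\gamma d_k(\eta'-\eta)-\frac\nu2(\eta'^2-\eta^2)\Big)e^{i\eta'X},\qquad \eta'=\eta e^\tau.\tag{7}$$
Up to a bounded factor, it is a Gaussian convolution of variance $\nu(e^{2\tau}-1)$ followed by an affine substitution. In the supremum norm, therefore,
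$$\|S_k(\tau)f\|\le C\|f\|,\qquad \|S_k(\tau)\partial_xf\|\le C(\nu\tau)^{-1/2}\|f\|,\qquad 0<\tau\le T.\tag{8}$$

### 2.3 Error bounds

Convergence holds if the viscosity is positive or if the updates stop.

**Proposition 2.** *For problem (4) there is an absolute constant $C$ with the following properties.*

*(a) If $0<\nu\le1$, iteration (2) satisfies $\mathcal E_k^*\le\big(C/(\nu k)\big)^{k/2}$ for $k\ge1$.*

*(b) For all $0\le\nu\le1$ and $K\ge0$, the iteration with $K$ updates satisfies $\mathcal E_k^*\le C\,(CTe^{KT})^k/k!$ for $k\ge0$.*

*Proof.* By Proposition 1 it suffices to bound $R_k=W_k-W$. This function satisfies (6), with zero initial value for $k\ge1$ and with the additional source
$$h_k=\gamma(b-b_k)W_x+(a_k-a)W+\theta\delta_k\bar W,\qquad \|h_k(t)\|\le C\omega_k(t).$$
Also $\|R_0\|\le3$.

(a) We claim that $\|R_k(t)\|\le\alpha_kt^{k/2}$, where $\alpha_k=C_1^{k+1}\nu^{-k/2}/\Gamma(k/2+1)$ and $C_1\ge4$ is large. If this holds for $k$, then $\omega_k(s)(1+\|\bar R_k\|)\le C\alpha_ks^{k/2}$. The variation-of-constants formula and (8) give
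$$\|R_{k+1}(t)\|\le\frac{C\alpha_k}{\sqrt\nu}\int_0^t\frac{s^{k/2}\,ds}{\sqrt{t-s}}=\frac{C\sqrt\pi}{C_1}\,\alpha_{k+1}t^{(k+1)/2}.$$
This proves the claim, and Stirling's formula gives (a).

(b) By (6), (7) and induction, the Fourier transform of $W_k(\cdot,t)$ is supported in $|\eta|\le e^{kT}$. For $k\ge K$ it is also supported in $|\eta|\le e^{KT+t}$. Bernstein's inequality gives $\|\partial_xR_k\|\le e^{(K+1)T}\|R_k\|$.

We claim that $\|R_k(t)\|\le3(\Lambda t)^k/k!$ with $\Lambda=C_1e^{KT}$ and $C_1\ge4$ large. Assume this up to $k$, and let $m=\min(k,K)$. Then
$$\omega_k(s)\|\bar R_m\|\le C\,\frac{s^k}{k!}\,4^{k-m}\Lambda^m\,\frac{(4T)^m}{m!}\le C\frac{(\Lambda s)^k}{k!}.$$
Hence $\|R_{k+1}(t)\|\le Ce^{KT}\int_0^t(\Lambda s)^k/k!\,ds$, which proves the claim. ∎

**Remark 1.** The iterate $u_k$ of (2) coincides with that of the iteration with $k$ updates. So (2) itself satisfies $\mathcal E_k^*\le C(CT)^k/k!$ for $k\le1/T$. On a short interval, the growth found below follows a phase of rapid convergence. A run stopped at a moderate tolerance need not reveal it.

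### 2.4 Growth of the error

Constants may now depend on $T$. The terms generated by (6) oscillate, and we must exclude cancellation between them. The key observation is that all their phases come from $z=i\gamma$.

Let $\widetilde W_k$ be defined by (6) with $\cos x$ replaced by $e^{ix}=e^{z\bar b}e^{iX}$, so that $W_k=\operatorname{Re}\widetilde W_k$. The coefficients $\beta_k$, $a_k-\sigma\bar a_k$, $\delta_k$ and $d_k$ are nonnegative and independent of $\gamma$. Induction in (6) and (7) therefore gives
$$\widetilde W_k(x,t)=\sum_{j=0}^kz^j\int e^{zp+i\eta X}\,dm_{k,j}^t(p,\eta),\tag{9}$$
with finite *positive* measures $m_{k,j}^t$ independent of $\gamma$. They are supported in
$$1\le\eta\le e^{kT},\qquad T\le\bar b\le p\le\bar b+\sum_{l\ge0}\omega_l(T)e^{(l+1)T}\le6.$$

Now set $z=1$ formally: let $\mu_k^t$ be the $\eta$-marginal of $\sum_je^pm_{k,j}^t$, and let $M_k(t)$ be its mass. Then $\mu_0^t=\mu_0$ is the point mass $e^{\bar b}$ at $\eta=1$, and
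$$\mu_{k+1}^t=\hat S_k(t)\mu_0+\int_0^t\hat S_k(t-s)\Big[\big(\beta_k(s)\eta+a_k(s)-\sigma\bar a_k\big)\mu_k^s+\theta\delta_k(s)\mu_k^T\Big]ds.\tag{10}$$
Here $\hat S_k(\tau)$ moves mass from $\eta$ to $\eta'$ and multiplies it by the factor in (7), with $i\gamma$ replaced by $1$. Every term in (10) is nonnegative.

We use the minimum modulus theorem [18, Chapter I, Theorem 11]. Let $f$ be holomorphic in $|z|\le2eR$ with $f(0)=1$, and let $0<\zeta\le3e/2$. Then, in $|z|\le R$ and outside discs whose radii sum to at most $4\zeta R$,
$$\log|f(z)|\ge-\Big(2+\log\frac{3e}{2\zeta}\Big)\log\max_{|z|=2eR}|f|.\tag{11}$$

**Proposition 3.** *For problem (4) and iteration (2) the following holds.*

*(a) $|W_k(x,t)|\le M_k(t)$. For $k\ge1$, $0<\varepsilon\le1$ and all $\gamma\in[-1,1]$ outside a set of measure at most $\varepsilon$,*
$$\log|W_k(x_*,T)|\ge\log M_k(T)-Ck\log(e/\varepsilon).$$

*(b) For $1\le n<k$ and $0<\tau\le T/2$,*
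$$\log M_k(T)\ge(k-n)(n-1)(T-\tau)-\frac{n^2}2\log n-Cn^2\log\frac1\tau-k\log k-Ck-\frac\nu2e^{2nT}.$$

*(c) $\displaystyle\max_t\log M_k(t)\le(1+o(1))\frac{T^2k^2}{2\log k}$ as $k\to\infty$.*

*Proof.* (a) The first bound follows from (9). Let $P(z)$ be the right-hand side of (9) at $X=0$, $t=T$, regarded as an entire function, and let $F(z)=\frac12(P(z)+P(-z))$. Since $P$ is real on the real axis, $W_k(x_*,T)=F(i\gamma)$. Positivity and the bounds $T\le p\le6$ give
$$F(1)\ge\tfrac12(1-e^{-2T})M_k(T),\qquad \max_{|z|\le12}|F(z)|\le12^ke^{72}M_k(T).$$
Apply (11) to $f(z)=F(1+z)/F(1)$ with $R=2$ and $\zeta=\varepsilon/16$. The excluded discs meet any line in a set of length at most $\varepsilon$.

(b) We iterate (10) and keep a single type of contribution.

In steps $l=0,\dots,n-1$ we keep only the feedback term, at times $s_l\in[0,\tau]$. By Proposition 1, step $l$ contributes a factor of at least $2^{-l-1}\tau^{l+2}/(l+2)!$. In each of the first $n-1$ steps the mass is carried to time $T$, which multiplies $\eta$ by at least $e^{T-\tau}$.

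In steps $l=n,\dots,k-1$ we keep only the term $\beta_l\eta$, at times $T/2\le s_n\le\dots\le s_{k-1}\le3T/4$. There $\beta_l\ge T/4$ and $\eta\ge e^{(n-1)(T-\tau)}$.

The final value of $\eta$ is at most $e^{nT}$. The viscous factors in (7) telescope, and the other exponential factors are at least $1$. Thus
$$M_k(T)\ge\exp\Big(-\frac\nu2e^{2nT}\Big)\cdot\frac{\big(T^2e^{(n-1)(T-\tau)}/16\big)^{k-n}}{(k-n)!}\cdot\prod_{l=0}^{n-1}\frac{\tau^{l+2}}{2^{l+1}(l+2)!}.$$
Since $\sum_{l<n}\log(l+2)!\le\frac12n^2\log n+Cn^2$, this proves (b).

(c) Fix $k$, and for $l\le k$ put
$$G_l=\max\Big(1,\ \sup_te^{-kt}\int\eta^{k-l}\,d\mu_l^t\Big).$$
On the measures in (10), $\hat S_l(\tau)$ multiplies moments of order at most $k$ by at most $Ce^{k\tau}$. Using $\eta\ge1$, we obtain $G_{l+1}\le C(1+e^{kT}\omega_l(T))G_l$. Therefore
$$\max_t\log M_k(t)\le Ck+\sum_{l=1}^k\big(kT+l-\log l!\big)_+.$$
The terms with $l\le k/\log^2k$ contribute $O(k^2/\log^2k)$. For the others, $\log l!-l=(1+o(1))\,l\log k$ uniformly. Summing the resulting arithmetic progression gives (c). ∎

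The first main result follows by choosing the number $n$ of feedback steps.

**Proposition 4.** *Consider iteration (2) for problem (4), with any $0<T\le1/3$.*

*(a) Let $\nu=0$. For almost every $\gamma\in[-1,1]$,*
$$\lim_{k\to\infty}\frac{\log k}{k^2}\log\mathcal E_k=\lim_{k\to\infty}\frac{\log k}{k^2}\log\mathcal E_k^*=\frac{T^2}2.$$

*(b) For every $\varepsilon\in(0,1]$ there is $c=c(T,\varepsilon)>0$ such that, if $0<\nu\le c$ and $\log^3(1/\nu)\le k\le c/\nu$, then*
$$\mathcal E_k\ge\Big(\frac c{\nu k}\Big)^{k/2}$$
*for all $\gamma\in[-1,1]$ outside a set of measure at most $\varepsilon$. This set may depend on $k$ and $\nu$.*

*Proof.* Note that $|W_k(x_*,T)|-\frac32\le\mathcal E_k\le\mathcal E_k^*\le\max_tM_k(t)+C$.

(a) The upper bound is Proposition 3(c). In Proposition 3(b) take $n=\lfloor Tk/\log k\rfloor$ and $\tau=1/\log k$. The first two terms are asymptotic to $T^2k^2/\log k$ and $-T^2k^2/(2\log k)$, and the others are $o(k^2/\log k)$. Now apply Proposition 3(a) with $\varepsilon=k^{-2}$, which costs $O(k\log k)$. By the Borel–Cantelli lemma, almost every $\gamma$ lies in only finitely many exceptional sets.

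(b) Take $n=\lceil\log(k/\nu)/(2T)\rceil$ and $\tau=T/(2n)$. Then $\nu e^{2nT}\le Ck$ and $n\le C\log(1/\nu)\le Ck^{1/3}$. In particular $n<k$ for small $\nu$. Proposition 3(b) gives
$$\log M_k(T)\ge knT-k\log k-Ck\ge\frac k2\log\frac1{\nu k}-Ck.$$
By Proposition 3(a), outside a set of measure at most $\varepsilon$ we have $|W_k(x_*,T)|\ge(c_1/(\nu k))^{k/2}$ with $c_1=c_1(T,\varepsilon)>0$. A sufficiently small $c\le c_1/4$ gives the assertion. ∎

**Remark 2.** Proposition 4(b) matches Proposition 2(a) up to the value of the constant. For small $\nu$ and $k=\lfloor c/(e^2\nu)\rfloor$ it gives $\mathcal E_k\ge e^k$. Thus, for most $\gamma$, the index after which the error stays below a fixed tolerance is of exact order $1/\nu$.

**Remark 3.** The inviscid divergence is local in $x$. For $\nu=0$, replacing $\cos x$ by a smooth profile $w$ turns (9) into
$$W_k(x_*,T)=\sum_j\gamma^j\int w^{(j)}(\gamma p)\,dm_{k,j}^T.$$
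Only the values of $w$ near $|x|\le6|\gamma|$ enter, however large $k$ is.

## 3 The one-dimensional Burgers equation

### 3.1 Representation of the solution and weighted norms

We now consider (1) on $[0,1]$ with $g=0$ and homogeneous Dirichlet conditions. The function $v$ is real analytic on $[0,1]$, with $v(0)=v(1)=0$. This includes the function $\frac32x(1-x)^2$ used in [1]. For $\nu>0$, solutions are taken in $L^2(0,T;H^2\cap H_0^1)\cap H^1(0,T;L^2)$. For $\nu=0$, the boundary conditions hold automatically. Constants depend only on $v$, and $T$ is small.

The inviscid solution is determined by $u^{\rm inv}=v(x-tu^{\rm inv})$. It is holomorphic and bounded, together with its $x$-derivative, in a complex neighbourhood $G$ of $[0,1]$ independent of $T$. Put
$$U=u^{\rm inv}(\cdot,T),\qquad Z=U\partial_x.$$
Reading $u^{\rm inv}_t=-u^{\rm inv}_xu^{\rm inv}$ as an ordinary differential equation in $t$, we find
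$$u^{\rm inv}=Uq,\qquad q=\exp\int_t^Tu_x^{\rm inv}\,ds,\qquad \bar q=1,\qquad \sup_G|q-1|\le CT.\tag{12}$$
So the inviscid velocity is always a multiple of its final value. This fails in problem (4) for $\gamma\ne0$, where $u^1$ vanishes at $x_*$ only at time $T$. It allows us to measure analyticity with $Z$, which commutes with the limiting frozen transport.

We represent a function $Uf^1+\nu f^2$ by the pair $\mathbf f=(f^1,f^2)$. For $\nu=0$ the second component is omitted. The operator $\nu\partial_x^2$ is represented by $\mathbf D+\mathbf L$, and the product $w\,\partial_xu$ by $\mathbf N$, where
$$\mathbf D\mathbf f=(0,\nu f^2_{xx}),\qquad \mathbf L\mathbf f=(0,(Uf^1)_{xx}),$$
$$\mathbf N(\mathbf f,\mathbf e)=f^1Z\mathbf e+\big(U'f^1e^1,\ f^2(Ue^1)_x+\nu f^2e^2_x\big).$$
Thus $B$ is represented by $\mathbf B(\mathbf f,\mathbf e)=\theta\mathbf N(\mathbf f,\mathbf e)+\sigma\mathbf N(\mathbf e,\mathbf f)$. We write $\mathbf B(\mathbf f,\mathbf e)=\theta f^1Z\mathbf e+\mathbf B_1(\mathbf f,\mathbf e)$.

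Write (1) and (2) for pairs, with initial value $(q(0),0)$ and Dirichlet conditions on the second components. This defines $\mathbf u=(q,\psi)$ and $\mathbf u_k$, which represent $u$ and $u_k$. The pairs $\mathbf e_k=\mathbf u_k-\mathbf u$ satisfy the analogue of (3). The first components solve closed transport equations with velocities vanishing at the end points, and they are smooth.

Let $H=H^2\times L^2$ and $V=H^2\times H_0^1$, with $\|\mathbf f\|_V=\|\mathbf f\|_H+\sqrt\nu\|f^2_x\|_{L^2}$. Given parameters $(\rho,\kappa,\lambda)$, put
$$r(t)=\rho e^{\kappa(T-t)},\qquad w(t)=e^{\lambda(T-t)},\qquad \mathbf f^{[n]}=\frac{r^n}{n!}Z^n\mathbf f.$$
With time norms taken over $(0,T)$, define
$$[\mathbf f]=\sum_{n\ge0}\|\mathbf f^{[n]}\|_{L^\infty V},\qquad |\mathbf f|_Y=\sum_{n\ge0}\|w\mathbf f^{[n]}\|_{L^2Y}\quad(Y=H,V),$$
$$|||\mathbf f|||=\sqrt\lambda\,|\mathbf f|_V+\sum_{n\ge0}\Big((\lambda+n\kappa)\|w\mathbf f^{[n]}\|_{L^2H}+\|w\mathbf f^{[n]}\|_{L^\infty V}\Big).$$
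For a scalar function $p$ we write $[p]=[(p,0)]$. We always have $e^{-6}\rho_*\le r(t)\le\rho_*$, where $\rho_*$ is a small constant chosen below. Note that
$$(Z\mathbf f)^{[n]}=(n+1)r^{-1}\mathbf f^{[n+1]}.\tag{13}$$

Let $\Phi_s$ be the flow of $U$, so that $Z^nf=\partial_s^n(f\circ\Phi_s)|_{s=0}$. Let $P$ be one of the linear differential operators occurring above, such as $\partial_x$, $\partial_x^2$ or $f\mapsto(Uf)_{xx}$. By the chain rule, $(Pf)\circ\Phi_s=P(s)(f\circ\Phi_s)$. The coefficients of $P(s)$ are holomorphic in $(x,s)$ near $[0,1]\times\{0\}$, uniformly in $T$. Expanding in $s$ gives
$$(Pf)^{[n]}=\sum_{j=0}^nr^jP_jf^{[n-j]},\qquad P_0=P.\tag{14}$$
The order of $P_j$ is at most that of $P$, and its coefficients are bounded in $C^2[0,1]$ by $M^{j+1}$ for some constant $M$. We take $\rho_*\le1/(2M)$, and so small that $\|f^{[n]}\|_{H^2}\le C2^{-n}\sup_G|f|$ for functions $f$ holomorphic in $G$.

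We combine (14) with the Leibniz rule, the boundedness of multiplication by $H^2$ functions on $H$, and the inequality $\|f\|_\infty\le\|f_x\|_{L^2}$ on $H_0^1$. The result is, uniformly in $\nu$,
$$\begin{aligned}
|\mathbf L\mathbf e|_H&\le C|\mathbf e|_H,\\
|\mathbf B_1(\mathbf f,\mathbf e)|_H&\le C\big([\mathbf f]\,|\mathbf e|_V+[Z\mathbf f]\,|\mathbf e|_H\big),\\
|\mathbf B(\mathbf f,\mathbf e)|_H+|\mathbf B(\mathbf e,\mathbf f)|_H&\le C\big([\mathbf f]\,(|Z\mathbf e|_H+|\mathbf e|_V)+[Z\mathbf f]\,|\mathbf e|_H\big),\\
|\mathbf B(\mathbf e,\mathbf e)|_H&\le C[\mathbf e]\,(|Z\mathbf e|_H+|\mathbf e|_V).
\end{aligned}\tag{15}$$

### 3.2 The linear problem

The next proposition shows that the radius $r$ has to shrink only in proportion to the deviation of the velocity from a constant multiple of $U$.

**Proposition 5.** *If $\rho_*$ is small enough, there is a constant $C_1$ with the following property. Let $\vartheta\in[0,1]$, let $p$ and $f^1$ be real and smooth, and assume $[p]\le1$, $\kappa\ge C_1[p]$ and $\lambda\ge C_1$. Then the solution of*
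$$\partial_t\mathbf e+(\vartheta+p)Z\mathbf e-\mathbf D\mathbf e=\mathbf f,\qquad \mathbf e(0)=0,$$
*satisfies $|||\mathbf e|||\le C|\mathbf f|_H$, uniformly in $\nu\in[0,1]$.*

*Proof.* The velocity $\chi=(\vartheta+p)U$ vanishes at $x=0,1$ and is bounded in $L^\infty H^2$, independently of $\rho_*$. Consider first
$$\partial_t\mathbf h+\Lambda\mathbf h+\chi\mathbf h_x-\mathbf D\mathbf h=\mathbf F,\qquad \mathbf h(0)=0.$$
Taking the $H^2$ inner product of the first component with $h^1$ gives
$$\tfrac12\tfrac d{dt}\|h^1\|_{H^2}^2+(\Lambda-C)\|h^1\|_{H^2}^2\le\|F^1\|_{H^2}\|h^1\|_{H^2}.$$
Multiply the equation for $h=h^2$ by $\Lambda h-\nu h_{xx}$. No boundary terms arise, because $h$ and $\chi$ vanish at the end points. With $L^2$ norms and $Q=\Lambda\|h\|^2+\nu\|h_x\|^2$, we get
$$\tfrac12Q'+\|\Lambda h-\nu h_{xx}\|^2\le CQ+\|F^2\|\,\|\Lambda h-\nu h_{xx}\|.$$
Moreover, $\|\Lambda h-\nu h_{xx}\|^2\ge\Lambda Q+\nu^2\|h_{xx}\|^2$. So for large $\Lambda$,
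$$\Lambda\|\mathbf h\|_{L^2H}+\sqrt\Lambda\|\mathbf h\|_{L^2V}+\|\mathbf h\|_{L^\infty V}+\|\mathbf D\mathbf h\|_{L^2H}\le C\|\mathbf F\|_{L^2H}.\tag{16}$$

Assume $|\mathbf f|_H<\infty$. Then each $\mathbf h_n=w\mathbf e^{[n]}$ is regular enough for (16). Indeed, $e^1$ is smooth. For fixed $\nu>0$, the function $e^2\circ\Phi_s$ solves a parabolic Dirichlet problem on $[0,1]$ whose coefficients and source depend smoothly on real $s$. It is therefore smooth in $s$ with values in $L^2(0,T;H^2\cap H_0^1)\cap H^1(0,T;L^2)$.

By (13), and by (14) with $P=\partial_x^2$, the function $\mathbf h_n$ solves the auxiliary problem with $\Lambda=\lambda+n\kappa$ and
$$\mathbf F_n=w\mathbf f^{[n]}-\sum_{j=1}^n\frac{n-j+1}r\,p^{[j]}\mathbf h_{n-j+1}+\Big(0,\ \nu\sum_{j=1}^nr^jP_jh^2_{n-j}\Big).$$
Only indices up to $n$ occur. Since $\|h\|_{H^2}\le C\|h_{xx}\|_{L^2}$ on $H^2\cap H_0^1$, for every $N$ we have
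$$\sum_{n\le N}\|\mathbf F_n\|_{L^2H}\le|\mathbf f|_H+\frac{C[p]}{\rho_*}\sum_{n\le N}n\|\mathbf h_n\|_{L^2H}+CM^2\rho_*\sum_{n\le N}\|\mathbf D\mathbf h_n\|_{L^2H}.$$
Sum (16) over $n\le N$. The last term is absorbed by choosing $\rho_*$ small, and then the middle one by choosing $C_1$ large. Let $N\to\infty$. ∎

### 3.3 Convergence

We can now prove the second main result.

**Proposition 6.** *Let $v$ be real analytic on $[0,1]$ with $v(0)=v(1)=0$, and let $g=0$. There are $c,T_0>0$, depending only on $v$, such that for $0<T\le T_0$ and $0\le\nu\le1$ the bound*
$$\max_{t\in[0,T]}\|u_k(t)-u(t)\|_{H^1(0,1)}\le2^{-k}\tag{17}$$
*holds in each of the following cases:*

*(a) for iteration (2) and all $k\le e^{c/T}$;*

*(b) for iteration (2) and all $k$, if $\nu\ge e^{-c/T}$;*

*(c) for the iteration with $K\le e^{c/T}$ updates and all $k$.*

*Proof.* We first bound the exact solution. Its second component satisfies
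$$\psi_t+qZ\psi-\nu\psi_{xx}=u^{\rm inv}_{xx}-u^{\rm inv}_x\psi-\nu\psi\psi_x,\qquad \psi(0)=0.$$
Use the parameters $(\rho_*/e,\ 1/T,\ 1/T)$ and Proposition 5 with $\vartheta=1$, $p=q-1$. The first source term has norm at most $C\sqrt T$. On the unit ball of $|||\cdot|||$, the other two define a map into $|\cdot|_H$ that vanishes at zero and has Lipschitz constant $C\sqrt T$. The contraction principle gives $|||(0,\psi)|||\le C\sqrt T$. Together with (12) and (13), this shows that
$$[\mathbf u]+[Z\mathbf u]+[\bar{\mathbf u}]+[Z\bar{\mathbf u}]\le C\qquad\text{whenever } r\le\rho_*e^{-2}.\tag{18}$$

The error equation for pairs is
$$\begin{aligned}
\partial_t\mathbf e_{k+1}+(\theta+\theta\bar e_k^1)Z\mathbf e_{k+1}-\mathbf D\mathbf e_{k+1}={}&\mathbf L\mathbf e_{k+1}-\mathbf B_1(\bar{\mathbf u}_k,\mathbf e_{k+1})\\
&+\mathbf B(\bar{\mathbf u}_k-\mathbf u,\mathbf e_k)-\mathbf B(\mathbf e_k,\mathbf u)-\mathbf B(\mathbf e_k,\mathbf e_k).
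\end{aligned}\tag{19}$$

(a) Let $A\ge2C_1$ be a large constant, put $c=1/(4A)$, and assume $T\le c$. At step $k$ we use the parameters
$$\lambda_k=\frac{k+1}T,\qquad \kappa_k=\frac A{k+1},\qquad \rho_0=\rho_*e^{-3},\qquad \rho_{k+1}=\rho_ke^{-2\kappa_kT}.$$
For $1\le k\le e^{c/T}$ we have $\rho_k\ge\rho_0e^{-2AT(1+\log k)}\ge\rho_0/e$. So all radii lie in $[\rho_*e^{-4},\rho_*e^{-2}]$.

Let $E_k=|||\mathbf e_k|||$, computed with the parameters of step $k$. Since $\mathbf e_0=(q(0)-q,-\psi)$, relation (12) and the bound on $\psi$ give $E_0\le C\sqrt T\le1$.

Assume $E_k\le2^{-k}E_0$ and $k+1\le e^{c/T}$. The radius of step $k+1$ never exceeds $\rho_ke^{-\kappa_kT}$, and the weight $w$ increases by at most a factor $e$. Also
$$\sup_n\,(n+1)e^{-n\kappa_kT}\le\frac C{\kappa_kT}=\frac{C\lambda_k}A.$$
By (13), in the norms of step $k+1$ we therefore have
$$[\mathbf e_k],\ [\bar{\mathbf e}_k]\le E_k,\qquad [Z\bar{\mathbf e}_k]\le\frac{C\lambda_kE_k}A,$$
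$$|Z\mathbf e_k|_H\le\frac{CE_k}A,\qquad |\mathbf e_k|_V\le\frac{CE_k}{\sqrt{\lambda_k}},\qquad |\mathbf e_k|_H\le\frac{CE_k}{\lambda_k}.$$

Proposition 5 applies to (19) with $\vartheta=\theta$ and $p=\theta\bar e_k^1$, because $\kappa_{k+1}=A/(k+2)\ge C_12^{-k}$. By (15) and (18), the terms linear in $\mathbf e_{k+1}$ on the right define an operator of norm at most $C(\sqrt T+1/A)$ from $|||\cdot|||$ to $|\cdot|_H$. The other terms have norm at most $C(\sqrt T+1/A)E_k$.

Choose $A$ large and then $T_0$ small. A Neumann series shows that $E_{k+1}$ is finite and that $E_{k+1}\le E_k/2$. Finally, $\|u_k-u\|_{H^1}\le C\|\mathbf e_k\|_V\le C\sqrt T\,2^{-k}$, which gives (17).

(b) Let $K=\lfloor e^{c/T}\rfloor$ and $\lambda=\lambda_K$, so that $\lambda\nu\ge1/T$. For $k\ge K$ we work with the scalar errors and put $D_k=\|w\,\partial_xe_k\|_{L^2L^2}$. Part (a) gives $D_K\le C2^{-K}\lambda^{-1/2}$.

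On $H_0^1$ we have $\|B(f,h)\|_{L^2}\le\|f_x\|_{L^2}\|h_x\|_{L^2}$. If (17) holds for $k$, then $u$, $\bar u_k$ and $e_k$ are bounded in $H^1$. Treat all the terms containing $B$ in (3) as sources, and apply (16) with $\chi=0$ and $\Lambda=\lambda$ to $(0,we_{k+1})$. This yields
$$\sqrt{\lambda\nu}\,D_{k+1}+\sqrt\nu\,\|\partial_xe_{k+1}\|_{L^\infty L^2}\le C(D_{k+1}+D_k).$$
For small $T$ it follows that $D_{k+1}\le D_k/2$, and
$$\|\partial_xe_{k+1}\|_{L^\infty L^2}\le C(\lambda\nu)^{-1/2}2^{-k}\le C\sqrt T\,2^{-k}.$$
So (17) holds for $k+1$.

(c) For $k\le K$ use (a). For $k\ge K$ keep the fixed parameters $(\rho_Ke^{-2},\ 1/T,\ \lambda_K)$, for which $r\le\rho_K/e$. In these norms,
$$|||\mathbf e_K|||\le E_K,\qquad [\bar{\mathbf e}_K]\le1,\qquad [\bar{\mathbf u}_K]+[Z\bar{\mathbf u}_K]\le C.$$
Since $\kappa=1/T$, relation (13) gives $|Z\mathbf e|_H\le CT|||\mathbf e|||$ with no change of parameters. Apply Proposition 5 and (15) to (19), with $K$ as the index of the barred quantities. As long as $|||\mathbf e_k|||\le1$, the same Neumann series gives
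$$|||\mathbf e_{k+1}|||\le C\sqrt T\,|||\mathbf e_k|||\le\tfrac12|||\mathbf e_k|||.$$
This proves (17) for all $k$. ∎

**Remark 4.** By (a), a tolerance $\mathtt{tol}<1$ is reached within $\lceil\log_2(1/\mathtt{tol})\rceil$ iterations for every $\nu\in[0,1]$, provided this number is at most $e^{c/T}$. This is the behaviour observed in [1]. By (b), convergence is guaranteed on intervals of length of order $1/\log(1/\nu)$ as $\nu\to0$. The restriction on $k$ comes from the harmonic series: update number $k$ costs radius of order $T/k$.

## 4 Conclusions

Analytic data and a short time interval do not make waveform relaxation with final-time freezing converge uniformly in the viscosity. In problem (4), for almost every $\gamma$, the inviscid iteration diverges superexponentially, and we have determined the rate. With small viscosity and for most $\gamma$, this becomes a transient lasting of order $1/\nu$ iterations.

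The unforced one-dimensional problem has additional structure, expressed by (12). For analytic data and small $T$, it gives a viscosity-independent rate for exponentially many iterations.

In both settings a simple modification restores uniform convergence: stop updating the operator after a fixed number of iterations, at most $e^{c/T}$ in the one-dimensional case. In the implementation of [1] this would also allow the last LU factorization to be reused.

The results have limitations. They concern the spatially continuous iteration with exact linear solves, and we report no computations. The divergent example is forced and posed on the whole plane. The constant $T_0$ is not explicit, so Proposition 6 is not claimed for the particular interval lengths used in [1]. We have not decided whether the unforced one-dimensional iteration converges for $\nu=0$ when the updates continue forever. It would also be useful to know whether the time-averaged Jacobians of [5, 9] lead to the same divergence.
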